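# Gaussian distributions that are sparse in every ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Each ordering of a Gaussian vector gives a directed acyclic graph (DAG), and several high-dimensional guarantees for structure learning assume that all of these DAGs have in-degree at most $d$. We determine which distributions have this property. When the covariance matrix has bounded condition number, the smallest valid $d$ equals, up to a constant factor, the maximum leaf number $\ell$ of the concentration graph. No faithfulness or genericity is assumed, so the result allows for every possible exact cancellation. With no bound on the condition number, we prove that $\sqrt{2\ell}\le d\le \ell$ whenever $\ell\ge2$, and that the graph has pathwidth at most $d$. Consequently, a distribution that is sparse in every ordering is a product of independent blocks, each consisting of a few variables joined by Markov chains, and its minimum-trace DAGs can be found in polynomial time for fixed $d$.

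## 1 Introduction

A score-based method for learning a DAG searches over all orderings of the variables, so its analysis has to control regressions under wrong orderings too. Aragam, Amini and Zhou [1] do this through a single parameter. If $\beta_j(S)$ is the vector of population coefficients of $X_j$ regressed on $X_S$, let

$$d=\max_{j}\ \max_{S\subset[p]\setminus\{j\}}\|\beta_j(S)\|_0 . \tag{1}$$

Their guarantee for nonidentifiable models [1, Theorem 4.1] needs $n\gtrsim d\log p$ samples and makes no faithfulness assumption.

Which covariance matrices $\Sigma$ have small $d$? Markov chains do. Beyond them, marginalizing out variables tends to create edges, which makes $d$ large. However, a predicted edge can fail to appear because of an exact cancellation, and in DAG models this is routine: every v-structure produces one. One might therefore hope that the unfaithful distributions, which this theory was designed to admit, include richly connected models with small $d$.

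We prove that they do not. Let $G$ be the graph of $\Sigma^{-1}$, let $\ell$ be the largest number of outside neighbours of a connected set in $G$, and let $\kappa$ be the condition number of $\Sigma$. Then every $\Sigma\succ0$ satisfies

$$d\ \le\ \ell\ \le\ 8\sqrt\kappa\,(7+\log\kappa)\,d. \tag{2}$$

Thus in the setting of [1], where $\kappa\asymp1$, the zero pattern of the precision matrix determines the order of magnitude of $d$.

**Contributions** The paper contains four sets of results.

1. We prove (2), and show that cancellations can make $\ell/d$ approach $2$ even when $\kappa$ is close to $1$.
2. We prove a lower bound on the number of distinct neighbourhood regressions in terms of $G$. This is the main step towards (2), and it complements the upper bound that drives the analysis in [1].
3. We give bounds that do not involve $\kappa$: the pathwidth of $G$ is at most $d$, and $\ell\le d^2/2$ whenever $\ell\ge2$.
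4. We deduce the structure of the models with small $d$. For example, under the hypotheses of [1, Theorem 4.1], the variables split into independent blocks of size $O(d\log n)$.

**Previous work** The parameter (1) also appears in van de Geer and Bühlmann [2, Condition 3.4] and in Chang, Cai and Zhou [3, Eq. (12)]. The former check that $d\le2$ for a first-order autoregression. Amini, Aragam and Zhou [4, 5] use the same notion of sparsity to compute and learn all the conditional independence relations of a distribution that need not be faithful to any graph.

The closest result is [4, Theorems 4 and 5], which reads the support of $\beta_j(S)$ off $G$ when the distribution is faithful to $G$. Its counterpart in sparse linear algebra is the path description of fill-in [6], which disregards cancellation. In that case $d=\ell$ is immediate. This covers trees [7] and totally positive Gaussians [8], but it excludes any distribution faithful to a DAG with a v-structure. For general $\Sigma$, the only lower bound on $d$ in terms of $G$ that we know of is the maximum degree, which can be $3$ while $\ell\asymp p$. The sources of our techniques are given in Section 5.

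## 2 Background

Let $X\sim\mathcal N_p(0,\Sigma)$ with $\Sigma\succ0$, and put $\Gamma=\Sigma^{-1}$ and $\kappa=r_{\max}(\Sigma)/r_{\min}(\Sigma)$. The *concentration graph* $G$ has vertex set $V=[p]$ and an edge $ij$ whenever $i\ne j$ and $\Gamma_{ij}\ne0$. Its components are the independent blocks of $X$.

**Notation** A vertex set is *connected* if it is nonempty and induces a connected subgraph. The *boundary* $\partial A$ is the set of vertices outside $A$ that have a neighbour in $A$. We write $A-v$ for $A\setminus\{v\}$. Logarithms are natural. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\kappa$.

### 2.1 Neighbourhood regressions

As in [1], $m_j(S)$ is the support of $\beta_j(S)$, and $m_j(\Sigma)=\{m_j(S):S\subset V-j\}$. Regressing each variable on its predecessors in an ordering gives a DAG, and $\mathfrak D(\Sigma)$ is the class of these DAGs. A *minimum-trace DAG* is a member with the smallest sum of residual variances. We write $\tau$ for the smallest absolute value of a nonzero entry of any $\beta_j(S)$.

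By (1), $d$ is the largest in-degree in $\mathfrak D(\Sigma)$. This is how $d$ is used in the proofs of [1], although its Definition 4.1 displays the total number of edges. The total is at least as large, so all our upper bounds in terms of $d$ hold under either reading.

### 2.2 Maximum leaf number

Define

$$\ell=\max\{|\partial A|: A\subset V\text{ connected}\}.$$

If $G$ is connected and $p\ge3$, this is the largest number of leaves in a spanning tree. Indeed, the leaves of a spanning tree form the boundary of its internal vertices. Conversely, a tree on $A$ with $\partial A$ attached as leaves extends to a spanning tree with at least as many leaves.

If $A$ is the component of $j$ in $G-S$, the formula for a conditional Gaussian gives

$$\beta_j(S)=-\Gamma_{SA}\Gamma_{AA}^{-1}e_j,\qquad \operatorname{var}(X_j\mid X_S)=(\Gamma_{AA}^{-1})_{jj}. \tag{3}$$

Hence $m_j(S)\subset\partial A$, and so $d\le\ell$. The inclusion can be strict. For $X_1\to X_3\leftarrow X_2$, the graph $G$ is a triangle and yet $\beta_1(\{2\})=0$.

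## 3 The well-conditioned case: Sparsity is determined by the graph

### 3.1 First main result: A linear bound

**Theorem 3.1.** *For every $\Sigma\succ0$,*
$$d\le\ell\le8\sqrt\kappa\,(7+\log\kappa)\,d .$$

Rescaling the variables changes neither $d$ nor $\ell$, so $\kappa$ may be replaced by its infimum over all rescalings.

The theorem follows from a counting statement. Let $Z_j$ be the number of connected sets that contain $j$.

**Theorem 3.2.** *For every $\Sigma\succ0$ and every $j$,*
$$|m_j(\Sigma)|\ \le\ Z_j\ \le\ \Big(\sum_{m\in m_j(\Sigma)}2^{|m|}\Big)^{5\sqrt\kappa}.$$

In particular, $d+\log|m_j(\Sigma)|\asymp d+\log Z_j$. The union bound in [1, Proposition B.5] runs over $m_j(\Sigma)$, so Theorem 3.2 limits how far cancellations can shorten it.

A constant factor is necessary in Theorem 3.1, even near the identity.

**Proposition 3.1.** *For every $k\ge1$ and $\epsilon>0$, there is a $\Sigma$ with $\kappa\le1+\epsilon$, $\ell\ge2k+2$ and $d\le k+3$.*

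### 3.2 Consequences

The following corollaries are stated in terms of $\ell$. Theorem 3.1 lets us replace $\ell$ by $O(d)$ in each of them.

**Corollary 3.1** (Structure). *Each component of $G$ with at least three vertices has at most $4\ell$ vertices of degree other than two. If a DAG has moral graph $G$, each component has at most $5\ell$ nodes with two or more parents.*

So conditioning on $O(d)$ variables in a block leaves independent Markov chains. Conversely, suppose that $G$ is connected and a fixed fraction of its vertices have degree other than two. Grids, cubic graphs and full bands of half-width two are examples. Then $d\asymp p$ for *every* choice of nonzero weights with $\kappa\asymp1$, and the condition $n\gtrsim d\log p$ becomes $n\gtrsim p\log p$.

**Corollary 3.2** (Beta-min condition). *Each component of $G$ that contains an edge has at most $1+\ell\,(1+\kappa\log(\kappa/\tau))$ vertices.*

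The hypotheses of [1, Theorem 4.1] imply $\kappa\asymp1$ and $\tau\gtrsim n^{-1/2}$, so every model that it covers has blocks of size $O(d\log n)$. The order $d\log(1/\tau)$ is attained (Appendix C).

**Corollary 3.3** (Computation). *Given $\Sigma$, a minimum-trace DAG can be computed with $p^{\ell+O(1)}$ arithmetic operations and comparisons.*

## 4 The general case: Bounds without a condition number

### 4.1 Second main result: Arbitrary covariance matrices

The *pathwidth* of $G$ equals the least $k$ for which some ordering satisfies $|\partial\{v_1,\dots,v_t\}|\le k$ for all $t$ [9].

**Theorem 4.1.** *Let $\Sigma\succ0$.*

*(a) If $\ell\ge2$, then $\sqrt{2\ell}\le d\le\ell$. If $\ell\le1$, then $d=\ell$.*

*(b) The component of any vertex $j$ has an ordering $v_1=j,v_2,\dots$ whose initial segments $A_t$ are connected and satisfy $m_j(V\setminus A_t)=\partial A_t$. In particular, $G$ has pathwidth at most $d$.*

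By (a), the corollaries above hold for every $\Sigma$ with $d^2$ in place of $\ell$. Part (b) says that variables can always be marginalized out in an order that causes no cancellation in the regression of $X_j$. Its pathwidth bound is an equality for complete graphs.

## 5 Proof outline

Conditioning on $X_v$ deletes a row and column of $\Gamma$, and marginalizing out $X_v$ takes a Schur complement. Neither operation increases $d$, and at least one of them keeps a given connected set connected (Lemma A.1). This is an analogue of Tutte's deletion–contraction theorem for connected matroids [10]. The same two operations define the minors of gaussoids [11].

For Theorem 4.1, we shrink a connected set one vertex at a time while retaining most of its boundary. The main tool is that marginalizing out the *weakest* neighbour cannot cancel another neighbour (Lemma A.2). This also reduces Theorem 3.1 to matrices with at most $3\ell/2$ rows.

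For Theorem 3.2, we compare how its two sides change under the two operations at a well-chosen vertex $v$. We need $v$ to be relevant to many regressions, meaning that $X_v$ either has a nonzero coefficient or is correlated with the residual. Branching on such a variable is a familiar way to bound the size of decision trees [12], where it gives quasi-polynomial bounds. Here a covariance inequality (Lemma B.2) finds a variable that is relevant to a constant fraction of the regressions, suitably weighted. This makes the bound polynomial, which gives the linear relation between $d$ and $\ell$.

## 6 Discussion

**Scope of existing guarantees** Our results concern the hypotheses of [1–5] for Gaussian models. They do not show that any estimator fails when $d$ is large. They do show that dropping faithfulness adds no new type of graph to the models that are sparse in every ordering. An analysis of large, richly connected DAGs must therefore avoid uniform control of exact supports over all orderings.

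**The condition number** We have not determined whether Theorem 3.1 needs its dependence on $\kappa$. Without a bound on $\kappa$, the largest $\ell$ compatible with a given $d\ge4$ lies between $2d-4$ and $d^2/2$. Closing this gap is left open.

## A Preliminaries

We use the notation of Section 2 for any positive definite matrix $\Gamma$, viewed as a precision matrix. Let $\Gamma-v$ be the principal submatrix omitting $v$. Let $\Gamma/v$ be the Schur complement, with entries $\Gamma_{ik}-\Gamma_{iv}\Gamma_{vk}/\Gamma_{vv}$, and write $\Gamma/E$ for the Schur complement of a set $E$. These operations commute. A *minor* is the result of any sequence of them, including the empty one.

For $E=V\setminus(S\cup\{j\})$, the precision matrix of $X_{S\cup\{j\}}$ is $\Gamma/E$. Hence

$$m_j(S)=\{\text{neighbours of }j\text{ in the graph of }\Gamma/E\}. \tag{4}$$

So $d$ is the largest degree in any minor, and passing to a minor does not increase it. The same holds for $\kappa$, because $\Gamma-v$ and $(\Gamma/v)^{-1}$ are principal submatrices of $\Gamma$ and $\Gamma^{-1}$.

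**Lemma A.1.** *Let $R$ be connected with $|R|\ge2$, let $w\in R$, and put $R'=R-w$ and $b=\Gamma_{R'w}$. The graph of $M(t)=\Gamma_{R'R'}-t\,bb^T$ is disconnected for at most one real $t$. In particular, $R'$ is connected in $\Gamma-w$ or in $\Gamma/w$.*

*Proof.* Let $N=\operatorname{supp}(b)$. Only entries indexed by $N\times N$ depend on $t$. A shortest path in $R$ from a vertex of $R'$ to $w$ meets $N$ exactly once. Thus, for every $t$, each vertex of $R'$ is joined to $N$ in the graph of $M(t)$.

Suppose that $M(t)$ is disconnected. Its components then divide $N$ into at least two nonempty parts. For $t'\ne t$ and $i,k$ in different parts, $M(t')_{ik}=(t-t')b_ib_k\ne0$. So $N$ is connected in $M(t')$, and hence so is $R'$. For the last claim, take $t=0$ and $t=1/\Gamma_{ww}$. ∎

**Lemma A.2.** *Let $(c_z)_{z\in C}$ be nonzero numbers indexed by a set of vertices, and let $u\in C$ minimize $c_u^2/\Gamma_{uu}$. Then $c_z-c_u\Gamma_{uz}/\Gamma_{uu}\ne0$ for every $z\in C-u$.*

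*Proof.* Since $\Gamma_{uz}^2<\Gamma_{uu}\Gamma_{zz}$, we have $(c_u\Gamma_{uz}/\Gamma_{uu})^2<c_u^2\Gamma_{zz}/\Gamma_{uu}\le c_z^2$. ∎

## B Proofs of the main results

### B.1 Shrinking a connected set

**Lemma B.1.** *Let $R$ be connected, with $|R|=r\ge2$ and $|\partial R|=k$. Some minor of $\Gamma$ has a connected set of size $r-1$ with at least $k(1-\frac1{2r})$ boundary vertices.*

*Proof.* Consider the $2r$ vectors $e_w$ and $\Gamma_{Rw}$ in $\mathbb R^R$, for $w\in R$. No two are parallel, since $\Gamma_{RR}$ is invertible and each of its columns has at least two nonzero entries. Each $z\in\partial R$ has $\Gamma_{Rz}\ne0$, so the $2r$ sets

$$P_w=\{z\in\partial R:\Gamma_{Rz}\parallel e_w\},\qquad Q_w=\{z\in\partial R:\Gamma_{Rz}\parallel\Gamma_{Rw}\}$$

are disjoint. Choose $w$ with $|P_w|+|Q_w|\le k/r$, and define $R'$, $b$ and $M(t)$ as in Lemma A.1. There are two candidates.

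- In $\Gamma^0=\Gamma$, the boundary of $R'$ is $(\partial R\setminus P_w)\cup\{w\}$, of size $k+1-|P_w|$.
- In $\Gamma^1=\Gamma/w$, we have $\Gamma^1_{R'z}=\Gamma_{R'z}-(\Gamma_{wz}/\Gamma_{ww})b$. This vanishes exactly when $\Gamma_{Rz}$ is a multiple of $\Gamma_{Rw}$. So the boundary of $R'$ is $\partial R\setminus Q_w$, of size $k-|Q_w|$.

By Lemma A.1, $R'$ is disconnected in at most one candidate $\Gamma^i$. To repair that candidate, let $C$ be the set of its vertices $z\notin R'$ with $\Gamma^i_{R'z}=c_zb$ for some $c_z\ne0$. If $C\neq\emptyset$, choose $u\in C$ by Lemma A.2 applied to $\Gamma^i$, and pass to $\Gamma^i/u$.

The block on $R'$ changes from $M(t)$ to $M(t+c_u^2/\Gamma^i_{uu})$, so it becomes connected. Each other column $\Gamma^i_{R'z}$ changes by a multiple of $b$. Boundary vertices outside $C$ therefore stay in the boundary, and those in $C-u$ stay by Lemma A.2. The repair loses at most one boundary vertex.

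For $i=0$ we have $w\in C$, so the repair is always possible. If $P_w=\emptyset$, this candidate gives a connected set with at least $k$ boundary vertices, and we are done. Otherwise the repair is also possible for $i=1$, since $P_w\subset C$. We then have two minors in which $R'$ is connected, and their boundary sizes sum to at least

$$(k+1-|P_w|)+(k-|Q_w|)-1\ \ge\ 2k-k/r .$$

Take the larger one. ∎

**Corollary B.1.** *If $\ell\ge2$, some minor has a connected set $R$ with $|R|\le\ell/2$ and $|\partial R|\ge\ell$.*

*Proof.* Start from a set attaining $\ell$, and apply Lemma B.1 while $r>\ell/2$. Since $\ell(1-\frac1{2r})>\ell-1$, the boundary size, being an integer, stays at least $\ell$. ∎

### B.2 Proof of Theorem 4.1

(a) We know that $d\le\ell$. If $\ell=1$, then $G$ has an edge and $d\ge1$. For $\ell\ge2$, take $R$ from Corollary B.1 and apply Lemma B.1 until the set is a single vertex. Its degree is at most $d$, so

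$$d\ \ge\ \ell\prod_{r=2}^{|R|}\Big(1-\frac1{2r}\Big)\ \ge\ \ell\prod_{r=2}^{|R|}\sqrt{1-\frac1r}\ =\ \frac{\ell}{\sqrt{|R|}}\ \ge\ \sqrt{2\ell}.$$

(b) Suppose that $A\ni j$ is connected and that the neighbours of $j$ in $\Gamma'=\Gamma/(A-j)$ are exactly $\partial A$. This holds for $A=\{j\}$. If $\partial A\ne\emptyset$, choose $u\in\partial A$ by Lemma A.2, applied to $\Gamma'$ with $c_z=\Gamma'_{jz}$. Then every vertex of $\partial A-u$ is still adjacent to $j$ in $\Gamma'/u$.

For $z\notin A\cup\partial A$ we have $\Gamma_{Az}=0$, so $\Gamma'_{jz}=0$ and $\Gamma'_{uz}=\Gamma_{uz}$. Such a $z$ is adjacent to $j$ in $\Gamma'/u$ exactly when it is adjacent to $u$ in $G$. Hence $A\cup\{u\}$ has the same property as $A$.

Continue until the component is exhausted, and apply (4). Concatenating the orderings of the components gives the pathwidth bound. ∎

### B.3 A variable relevant to many regressions

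Fix $j$, and put $U=V-j$, $M=\Gamma_{UU}$ and $q=\Gamma_{Uj}$. Consider the *complementary pairs*

$$\mathcal H(\Gamma)=\{(h,g)\in\mathbb R^U\times\mathbb R^U:\ g=q+Mh,\ \ h_vg_v=0\text{ for all }v\}.$$

For $S\subset U$ and $E=U\setminus S$, exactly one pair has $h_S=0$ and $g_E=0$. It is given by $h_E=-M_{EE}^{-1}q_E$ and $g_S=(\Gamma/E)_{Sj}$, so $\operatorname{supp}(g)=m_j(S)$ by (4). Every pair arises in this way from $S=\operatorname{supp}(g)$. Thus $(h,g)\mapsto\operatorname{supp}(g)$ is a bijection from $\mathcal H(\Gamma)$ to $m_j(\Sigma)$.

**Lemma B.2.** *Suppose that $q\ne0$. Draw $(h,g)$ from any distribution with full support on $\mathcal H(\Gamma)$. There is a $v\in U$ for which $a=\mathbb P(h_v\ne0)$ and $b=\mathbb P(g_v\ne0)$ are positive and*
$$1-a-b\le(\kappa-1)\,ab .$$

*Proof.* The pairs $(0,q)$ and $(-M^{-1}q,0)$ have different first entries, so $h$ is not constant. The centred vectors satisfy $\bar g=M\bar h$, whence

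$$T:=\sum_v\operatorname{cov}(h_v,g_v)=\mathbb E\,\bar h^TM\bar h=\mathbb E\,\bar g^TM^{-1}\bar g>0 .$$

It follows that $T\ge r_{\min}(M)\sum_v\operatorname{var}(h_v)$ and $T\ge r_{\max}(M)^{-1}\sum_v\operatorname{var}(g_v)$. Multiplying these and applying Cauchy–Schwarz gives

$$T\ge\kappa^{-1/2}\sum_v\sqrt{\operatorname{var}(h_v)\operatorname{var}(g_v)} .$$

Indices with a zero variance contribute nothing to either side. Since $T>0$, some $v$ satisfies

$$\operatorname{cov}(h_v,g_v)\ge\kappa^{-1/2}\sqrt{\operatorname{var}(h_v)\operatorname{var}(g_v)}>0. \tag{5}$$

Because $h_vg_v=0$, this covariance equals $-\mathbb Eh_v\,\mathbb Eg_v$. So $a,b>0$, and also $a+b\le1$. Cauchy–Schwarz gives $(\mathbb Eh_v)^2\le a\,\mathbb Eh_v^2$, that is, $(\mathbb Eh_v)^2\le\frac a{1-a}\operatorname{var}(h_v)$. The same holds for $g_v$ with $b$ in place of $a$. Squaring (5) now yields $(1-a)(1-b)\le\kappa ab$, which is the claim. ∎

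### B.4 Proof of Theorem 3.2

By (3), $m_j(S)$ is determined by a connected set containing $j$. This gives the first inequality.

For the second, write $Z(\Gamma)=Z_j$ and

$$W(\Gamma)=\sum_{(h,g)\in\mathcal H(\Gamma)}2^{\|g\|_0}=\sum_{m\in m_j(\Sigma)}2^{|m|}.$$

Fix $\kappa$ and put $K=5\sqrt\kappa$. We prove $Z\le W^K$ for all matrices with condition number at most $\kappa$, by induction on their size. If $j$ is isolated, then $Z=W=1$.

Otherwise, give each pair probability $2^{\|g\|_0}/W(\Gamma)$, and take $v,a,b$ from Lemma B.2. There are $Z(\Gamma-v)$ connected sets that contain $j$ but not $v$. If a connected set $A$ contains both, then $A-v$ is connected in $\Gamma-v$ or in $\Gamma/v$, by Lemma A.1. Hence

$$Z(\Gamma)\le2Z(\Gamma-v)+Z(\Gamma/v). \tag{6}$$

Dropping coordinate $v$ maps the pairs with $h_v=0$ bijectively onto $\mathcal H(\Gamma-v)$. It also maps the pairs with $g_v=0$ bijectively onto $\mathcal H(\Gamma/v)$, as one sees by solving $g_v=0$ for $h_v$ and substituting. The weight of a pair is halved if $g_v\ne0$ and is otherwise unchanged. With $x=(1-a-b)+b/2$, we obtain

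$$W(\Gamma-v)=x\,W(\Gamma),\qquad W(\Gamma/v)=(1-b)\,W(\Gamma).$$

By (6) and the induction hypothesis, it remains to show that

$$2x^K+(1-b)^K\le1. \tag{7}$$

If $Kb\ge2$, then since $x\le1-b/2$, the left side is at most $2e^{-1}+e^{-2}<1$.

If $Kb<2$, then $(1-b)^K\le(1+Kb)^{-1}\le1-Kb/3$. Lemma B.2 gives $x\le b(\frac12+\kappa a)$, and also $x\le1-a$. Using $a(1-a)^{K-1}\le1/K$,

$$2x^K\le b(1+2\kappa a)(1-a)^{K-1}\le b\Big(1+\frac{2\kappa}K\Big)\le\frac75\sqrt\kappa\,b\le\frac{Kb}3 .$$

This proves (7). ∎

### B.5 Proof of Theorem 3.1

By Theorem 4.1(a), we may assume that $\ell\ge2$. Take the minor and the set $R$ from Corollary B.1, and delete all vertices except those of $R$ and $\ell$ of its boundary vertices. The resulting minor has at most $3\ell/2$ vertices. Its condition number is at most $\kappa$, and its regression supports have size at most $d$.

Fix $j\in R$. Adding any set of boundary vertices to $R$ gives a connected set, so $Z\ge2^\ell$ for this minor. Since $1\le d\le\ell$,

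$$W\le\sum_{k\le d}\frac{(3\ell)^k}{k!}\le\Big(\frac{3\ell}d\Big)^d\sum_{k\le d}\frac{d^k}{k!}\le\Big(\frac{3e\ell}{d}\Big)^d .$$

Put $y=\ell/d$ and $c=5\sqrt\kappa/\log2$. Theorem 3.2 gives $y\le c\log(3ey)$. The inequality $\log z\le z-1$ at $z=y/(2c)$ gives $\log(3ey)\le\log(6c)+y/(2c)$. Therefore

$$y\le2c\log(6c)\le\sqrt\kappa\,(55+7.3\log\kappa)\le8\sqrt\kappa\,(7+\log\kappa).\qquad∎$$

## C Proofs of the remaining results

### C.1 Proof of Proposition 3.1

Take a spine $a_0,\dots,a_k$ and triples $T_i=\{c_i,u_i,u_i'\}$ for $1\le i\le k$. Let $\Gamma$ have unit diagonal, entry $t^2$ on each pair $a_{i-1}a_i$, and entry $t$ between $c_i$ and each of $a_{i-1},a_i,u_i,u_i'$. All other entries are zero. For $0<t<1/4$, Gershgorin's theorem gives $\kappa\le(1+4t)/(1-4t)$. The connected set $\{a_1,\dots,a_{k-1},c_1,\dots,c_k\}$ has $2k+2$ boundary vertices.

Fix $j$ and $S$. Call $T_i$ *closed* if $u_i,u_i'\in S$ and $c_i\notin S\cup\{j\}$. Marginalize out $c_i$ in every closed triple, which does not change $\beta_j(S)$. This cancels the edge $a_{i-1}a_i$. Every new edge lies within $\{a_{i-1},a_i,u_i,u_i'\}$ and meets $\{u_i,u_i'\}\subset S$.

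In the resulting graph, let $A$ be the component of $j$ after removing $S$. By (3), it suffices to bound $|\partial A|$. If $A$ misses the spine, it lies in one triple and $|\partial A|\le4\le k+3$.

Otherwise $A$ meets the spine in an interval, and no triple between two vertices of that interval is closed. A triple that is not closed contains at most one boundary vertex, or at most two if $c_i=j$. At each end of the interval, the next triple and the next spine vertex together contain at most two boundary vertices, or at most three if $c_i=j$. For a closed triple this holds because the spine edge has been cancelled. Nothing further out is adjacent to $A$. Hence $|\partial A|\le k+2+1$. ∎

### C.2 Proof of Corollary 3.1

Bankevich and Karpov [13] prove that a connected graph on at least two vertices, $s$ of which have degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves. Thus $s\le4\ell$.

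Now fix a component, and let $D$ be its set of nodes that have at least two parents and degree exactly two in $G$. The neighbours of such a node are its two parents. These are adjacent in the moral graph, and they lie outside $D$ because nodes of $D$ have no children. Removing $D$ from the component therefore leaves a connected set with boundary $D$, so $|D|\le\ell$. All other nodes with at least two parents are counted by $s$. ∎

### C.3 Proof of Corollary 3.2

Let $j=v_0,\dots,v_k$ be a shortest path with $k\ge1$, and put $A=\{v_0,\dots,v_{k-1}\}$. By (3), the coefficient of $X_{v_k}$ in $\beta_j(V\setminus A)$ is

$$-\Gamma_{v_kv_{k-1}}(\Gamma_{AA}^{-1})_{v_{k-1}v_0}.$$

The matrix $\Gamma_{AA}$ is tridiagonal with nonzero entries next to the diagonal, so the cofactor formula shows that this coefficient is nonzero.

We bound it by the standard decay argument for banded matrices (cf. [14]). With $\Lambda=r_{\max}(\Gamma)$, expand $\Gamma_{AA}^{-1}=\Lambda^{-1}\sum_{t\ge0}(I-\Gamma_{AA}/\Lambda)^t$. The terms with $t<k-1$ have a zero corner entry. Also $\|I-\Gamma_{AA}/\Lambda\|\le1-1/\kappa$ and $|\Gamma_{v_kv_{k-1}}|\le\Lambda$. Hence $\tau\le\kappa e^{-(k-1)/\kappa}$, which gives $k\le1+\kappa\log(\kappa/\tau)$.

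The vertices at any fixed positive distance from $j$ form the boundary of a connected set, so there are at most $\ell$ of them. ∎

To see that the order is attained, join a centre to $s\ge2$ paths of $k\ge\log s$ vertices each. Let $\Gamma=I-N$, where $N$ has weight $1/(4\sqrt s)$ on the edges at the centre and $1/4$ on the other edges. Then $\|N\|\le3/4$, so $\kappa\le7$, and $d=\ell=s$. Expanding (3) in powers of the nonnegative matrix $N$ shows that each nonzero coefficient is at least the product of the weights along a path. So $\tau\ge16^{-k}/s$, and the block has $sk+1\gtrsim d\log(1/\tau)$ vertices.

### C.4 Proof of Corollary 3.3

We use dynamic programming over connected sets, as in [15]. For connected $A$, let $F(A)$ be the least total residual variance of the variables in $A$, over orderings that place $V\setminus A$ first. By (3), the residual variance of a variable depends only on its component among the variables not yet placed. Therefore

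$$F(A)=\min_{v\in A}\Big\{(\Gamma_{AA}^{-1})_{vv}+\sum_{A'\text{ a component of }A-v}F(A')\Big\}.$$

The minimum trace is the sum of $F$ over the components of $G$, and the minimizing choices give an optimal ordering. A connected set is determined by its boundary together with one of its elements. There are thus at most $p(p+1)^\ell$ states, and each costs $O(p^3)$ operations. ∎

## References

[1] B. Aragam, A. A. Amini and Q. Zhou. Globally optimal score-based learning of directed acyclic graphs in high-dimensions. *NeurIPS*, 2019.

[2] S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* 41, 2013.

[3] H. Chang, J. Cai and Q. Zhou. Order-based structure learning without score equivalence. arXiv:2202.05150.

[4] A. A. Amini, B. Aragam and Q. Zhou. The neighborhood lattice for encoding partial correlations in a Hilbert space. arXiv:1711.00991.

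[5] A. A. Amini, B. Aragam and Q. Zhou. Learning general conditional independence structures via the neighbourhood lattice. arXiv:2206.05829.

[6] D. J. Rose, R. E. Tarjan and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.* 5, 1976.

[7] A. Becker, D. Geiger and C. Meek. Perfect tree-like Markovian distributions. *Probab. Math. Statist.* 25, 2005.

[8] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth and P. Zwiernik. Total positivity in Markov structures. *Ann. Statist.* 45, 2017.

[9] N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Inform. Process. Lett.* 42, 1992.

[10] W. T. Tutte. Connectivity in matroids. *Canad. J. Math.* 18, 1966.

[11] T. Boege and T. Kahle. Construction methods for gaussoids. arXiv:1902.11260.

[12] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inform. and Comput.* 82, 1989.

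[13] A. V. Bankevich and D. V. Karpov. Bounds of the number of leaves of spanning trees. *J. Math. Sci.* 184, 2012.

[14] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.

[15] E. Perrier, S. Imoto and S. Miyano. Finding optimal Bayesian network given a super-structure. *J. Mach. Learn. Res.* 9, 2008.
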